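\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\begin{document}

\title{An Equal-Loss Packet Dropping Mechanism for M/M/1 Queues with
Heterogeneous Selfish Users and Private Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ selfish users who choose their rates into a shared queue,
subject to its stability, and trade throughput against delay. Gai, Liu and
Krishnamachari showed that packet dropping brings the Price of Anarchy (PoA)
for sum-log-utility arbitrarily close to 1 in an M/M/1 queue whose users have
one common utility, known to the server. We obtain this conclusion for users
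with different utilities, unknown to the server. Our server measures the
individual rates and discards from each flow $K\ge1$ times the unrequested
capacity. The game has a unique pure Nash Equilibrium (NE), its PoA is at most
$\exp(m/(2K(K+1)))$, and each user keeps at least a fraction $K/(K+1)$ of its
utility at the optimum. Best responses taken one at a time converge to the NE.
This holds for smooth, increasing, strictly log-concave valuations of
throughput that vanish at zero, and for queues with smooth concave reciprocal
delay. Individual rates are needed: in the worst case over unknown utilities,
no dropping probability that depends on the total rate alone improves on not
dropping. We also show that no continuous anonymous rule with unique, locally
bounded equilibria has PoA exactly 1 for all utilities. Finally, for the
original setting of a known number of identical users with known utility, we
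give a total-rate rule with PoA exactly 1 that drops nothing at equilibrium.
\end{abstract}

\section{Introduction}\label{sec:intro}

The applications that share a router do not want the same service. A file
transfer accepts long delays in return for throughput, while an interactive
session does not. Each source sets its rate in its own interest, and the
router sees these rates but not the preferences behind them. A mechanism for
congestion control should therefore work without being told what its users
want.

A standard model of this situation is the M/M/1 game in which user $i$
maximizes its \emph{power}, $\text{Throughput}^{\alpha_i}/\text{Delay}$
\cite{Kumar,Douligeris,Zhang}. Its Nash Equilibrium (NE) is inefficient. Gai,
Liu and Krishnamachari \cite{GLK} proposed to repair it with an
\emph{oblivious} rule, which drops all packets with one probability determined
by the total arrival rate. Their main result is that a linear rule gives a
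Price of Anarchy (PoA) of at most $1+\epsilon$, with a unique NE to which best
responses converge. It assumes that all users have the same exponent $\alpha$,
and the rule is computed from $\alpha$ and the number $m$ of users. Unequal
users and other queueing models are left as future work.

Our main result, Theorem~\ref{thm:main}, removes both the assumption that the
users are identical and the assumption that the server knows their utilities.
We let every flow lose the same \emph{amount} of traffic instead of the same
fraction. The amount is $K$ times the capacity that the users leave
unrequested. This rule is continuous and anonymous, and its only parameters
are $K$ and the service rate. Under the stability constraint used in
\cite{GLK}, it has exactly one pure NE. For sum-log-utility, which is our
welfare measure unless stated otherwise,
\[
 \PoA\le \exp\Big(\frac{m}{2K(K+1)}\Big),
\]
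however different the exponents are. Best responses taken one at a time
converge to the NE in any order that neglects no user. The theorem extends to
strictly log-concave valuations of throughput and to queues with concave
reciprocal delay, under assumptions (A1) and (A2) below.

The rule has three costs. It measures individual rates, its PoA is not exactly
1, and it drops a substantial share of some flows at equilibrium. We prove a
lower bound for each, valid when the exponents are unknown to the server.
First, every oblivious rule has worst-case PoA at least $e^{1-m}m^m$, which is
exactly the worst case without dropping. The other two bounds concern
continuous rules whose equilibria are unique and locally bounded. No anonymous
rule of this kind is always exactly optimal. Moreover, as the worst-case PoA
of such rules tends to 1, so does their worst-case equilibrium dropping
probability.

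We also sharpen the result of \cite{GLK} within its own setting. When $m$ and
a common $\alpha$ are known, a nonlinear oblivious rule has a unique NE that
is exactly optimal, involves no dropped packets, and is reached after two
rounds of best responses.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prob}
and~\ref{sec:welfare} define the game and its welfare.
Section~\ref{sec:obl} treats oblivious rules. Section~\ref{sec:scheme} states
the new scheme and the main theorem, which is proved in
Sections~\ref{sec:best}--\ref{sec:conv}. Section~\ref{sec:limits} gives the
remaining lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Bharath-Kumar and Jaffe \cite{Kumar} studied greedy maximization of power.
Douligeris and Mazumdar \cite{Douligeris} found the unique NE for unequal
exponents, and Zhang and Douligeris \cite{Zhang} analyzed convergence to it.
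In these papers the server drops nothing.

Gai \textit{et al.} \cite{GLK} is our starting point. Besides the result
described above, they show that no linear rule attains PoA 1, and that a step
rule makes the optimum one of a continuum of equilibria.

Canzian \textit{et al.} \cite{Canzian} is the closest later work. They treat
the same flow control problem with unequal users, using an intervention device
that monitors individual rates. With known types, the threat of intervention
can sustain the optimum without being carried out. With private types, they
assume finite type sets and a prior, and the users report their types. Full
efficiency in Bayesian equilibrium then requires an incentive condition on the
types and the prior \cite[Prop.~1]{Canzian}. We keep the solution concept of
\cite{GLK}, pure NE reached by repeated adjustment. Our guarantee needs no
reports, no prior and no restriction on the exponents.

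Shenker \cite{Shenker} showed that no service discipline guarantees efficient
equilibria in a shared M/M/1 queue. Plaut \cite{Plaut} implements the
sum-log optimum for bandwidth allocation by a bidding mechanism, in a model
with hard capacities where utilities do not depend on delay.

Our rule draws on two ideas from economics. Idle capacity is a public good,
and the rule forces the other users to match a contribution to it, as in the
schemes of Guttman \cite{Guttman} and Falkinger \cite{Falkinger}. With fixed
incomes, matching has an efficient interior equilibrium only under special
conditions \cite{Buchholz}. Here no shares are fixed in advance, and the
equilibrium is always interior. The second idea is Roemer's \cite{Roemer}
additive Kantian equilibrium, in which each agent considers shifting all
actions by the same amount. Under our rule a unilateral deviation produces
nearly such a shift.

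Two proof techniques are also borrowed. The gap argument in
Lemma~\ref{lem:drop} comes from distributed averaging \cite{Nedic}. The
induction in Appendix~\ref{app:exact} is of a kind familiar from the study of
budget balance in Groves mechanisms \cite{Green}.

\section{Problem Formulation}\label{sec:prob}

A server of capacity $\mu$ is shared by $m\ge2$ users. User $i$ offers Poisson
traffic of rate $\lambda_i\ge0$. We write $\Lambda=\sum_{i=1}^m\lambda_i$ and
$\lambda_{-i}=\Lambda-\lambda_i$.

\begin{definition}
A \emph{dropping rule} maps each profile $\lambda$ to effective rates $x$ with
$0\le x_i\le\lambda_i$. It is \emph{anonymous} if permuting $\lambda$ permutes
$x$ in the same way. It is \emph{oblivious} if $x_i=\lambda_iP(\Lambda)$ for
some function $P:[0,\infty)\to[0,1]$.
\end{definition}

The server keeps each packet of user $i$ independently with probability
$x_i/\lambda_i$, so the admitted traffic is Poisson with total rate
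$X=\sum_ix_i$. As in \cite{GLK}, users are restricted to \emph{feasible}
profiles, those with $X<\mu$. A NE is a feasible pure profile at which no user
gains by a feasible change of its own rate.

Let $g(X)$ be the reciprocal of the mean delay. The utility of user $i$ is
\begin{equation}
 U_i(x)=v_i(x_i)\,g(X).
\end{equation}
The \emph{power game} is the case $v_i(x_i)=x_i^{\alpha_i}$ with $\alpha_i>0$,
and $g(X)=\mu-X$. For this game we put $A=\sum_i\alpha_i$. The main theorem
needs only the following.

\begin{itemize}
\item[(A1)] $v_i$ is continuous on $[0,\infty)$, zero at $0$ and positive
elsewhere. On $(0,\infty)$, $f_i=\log v_i$ has a continuous, positive,
strictly decreasing derivative.
\item[(A2)] $g$ is continuous, concave and strictly decreasing on $[0,\mu]$,
continuously differentiable on $(0,\mu)$, and $g(\mu)=0$.
\end{itemize}

For example, an M/G/1 FCFS queue whose service time has squared coefficient of
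variation $C^2\le1$ has
\[
 g(X)=\frac{\mu(\mu-X)}{\mu-(1-C^2)X/2},
\]
which satisfies (A2). So does a series of M/M/1 queues crossed by all users,
where $g(X)=(\sum_l(\mu_l-X)^{-1})^{-1}$ and $\mu=\min_l\mu_l$.

We write $p(X)=-g'(X)/g(X)$. This function is positive, continuous and
nondecreasing on $(0,\mu)$. Since $g(\mu)=0$ and $v_i(0)=0$, we have
$p(X)\to\infty$ as $X\to\mu$ and $f_i'(x_i)\to\infty$ as $x_i\to0$.

\section{Social Welfare and Price of Anarchy}\label{sec:welfare}

\subsection{Sum-log-utility}

On $\mathcal S=\{x: x_i>0\ \forall i,\ X<\mu\}$ define, for $k>0$,
\[
 W_k(x)=\sum_if_i(x_i)+k\log g(X).
\]
This function is strictly concave and tends to $-\infty$ at the boundary of
$\mathcal S$. It has a unique maximizer $x^k$, with total $X^k$, and this is
the only solution in $\mathcal S$ of
\begin{equation}\label{eq:foc}
 f_i'(x_i)=k\,p(X),\qquad i=1,\dots,m.
\end{equation}
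The social welfare $\sum_i\log U_i$ equals $W_m$. We denote the optimum $x^m$
by $x^*$ and its total by $X^*$. Following \cite{GLK}, we measure the
inefficiency of $x$ by the \emph{welfare ratio}
$\prod_iU_i(x^*)/\prod_iU_i(x)$. The PoA is its supremum over all NE, and the
Price of Stability (PoS) is its infimum. We take both to be infinite if there
is no NE.

In the power game, $x_i^k=\alpha_i\mu/(A+k)$. The logarithm of the welfare
ratio of $x^k$ is
\begin{equation}
 H(A,k)=(A+m)\log\frac{A+k}{A+m}+m\log\frac mk .
\end{equation}
Its derivative in $k$ is $A(k-m)/(k(A+k))$, so it decreases for $k<m$ and
increases for $k>m$. Also,
\begin{equation}\label{eq:h}
 H(A,k)\le h(k):=k-m+m\log\frac mk,
\end{equation}
and $H(A,k)\to h(k)$ as $A\to\infty$. Without dropping, the unique NE is $x^1$
\cite{Douligeris}. The supremum of its PoA over all exponents is therefore
$e^{h(1)}=e^{1-m}m^m$.

\subsection{Sum-utility}

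For the power game with a common exponent $\alpha$, \cite{GLK} also considers
the welfare $\sum_iU_i$. If $\alpha\le1$, concavity shows that $x^*$ is again
optimal. If $\alpha>1$, it is optimal to give the whole rate $X^*$ to one
user, and the best symmetric allocation, $x^*$, is worse by the factor
$m^{\alpha-1}$.

\section{Oblivious Dropping Functions}\label{sec:obl}

We first ask how far the server can get in the power game by measuring
$\Lambda$ alone. The answer depends on whether it knows the exponents.

\subsection{A known common exponent}

Let $\alpha_i=\alpha$ for all $i$, so that $X^*=\alpha\mu/(\alpha+1)$. The
function $\Phi(T)=T(\mu-T)^{1/\alpha}$ is strictly increasing on $[0,X^*]$.
Put $r=\Lambda/X^*$. For $r\le1$ let $P(\Lambda)=1$. For $r>1$ let
$P(\Lambda)=T/\Lambda$, where $T\in(0,X^*)$ solves
\begin{equation}\label{eq:exact}
 \Phi(T)=\Phi(X^*)\,r\,e^{-m(r-1)} .
\end{equation}
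The factor $re^{-m(r-1)}$ decreases from 1 to 0 on $[1,\infty)$. Hence $P$ is
well defined, continuous and nonincreasing, and every profile is feasible.

\begin{theorem}\label{thm:exact}
In the power game with common exponent $\alpha$, rule \eqref{eq:exact} has the
unique NE $\lambda_i=X^*/m$. No packet is dropped there, and $\PoA=1$. From
any profile, the NE is reached once every user has best responded and then
every user has done so again, whether sequentially or simultaneously.
\end{theorem}

\begin{IEEEproof}
We have
\[
 U_i^{1/\alpha}=
 \begin{cases}
  \lambda_i(\mu-\Lambda)^{1/\alpha}, & \Lambda\le X^*,\\
  \lambda_i(\mu-X^*)^{1/\alpha}e^{-m(r-1)}, & \Lambda\ge X^*.
 \end{cases}
\]
For $\Lambda<X^*$, the logarithmic derivative in $\lambda_i$ is
$1/\lambda_i-1/(\alpha(\mu-\Lambda))$. It is positive, because
$\alpha(\mu-\Lambda)>X^*>\lambda_i$. For $\Lambda>X^*$ it is
$1/\lambda_i-m/X^*$. The unique best response is thus
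\[
 \max\{X^*/m,\ X^*-\lambda_{-i}\}.
\]
Once every user has moved, all rates are at least $X^*/m$ and remain so. Then
$X^*-\lambda_{-i}\le X^*/m$, and every later best response equals $X^*/m$.
The equilibria are the fixed points of these dynamics, so $\lambda=x^*$ is the
only one.
\end{IEEEproof}

Since $\Phi'(X^*)=0$, this rule has infinite slope where dropping begins. That
is how it avoids the impossibility result for linear rules in \cite{GLK}.

\begin{remark}
For sum-utility, rule \eqref{eq:exact} has PoA $\max\{1,m^{\alpha-1}\}$, and
no oblivious rule does better. Indeed, any such rule gives
$U_i^{1/\alpha}=\lambda_i\pi(\Lambda)$ for some $\pi\ge0$ on the feasible
totals. At a NE,
$\lambda_i\pi(\Lambda)\ge(\lambda_i+\Lambda'-\Lambda)\pi(\Lambda')$ for every
feasible total $\Lambda'$; this is trivial when the bracket is negative.
Averaging over $i$ shows that the symmetric profile with total $\Lambda$ is
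also a NE. In particular, the sum-utility version of the $1+\epsilon$ claim in
\cite{GLK} requires $\alpha\le1$.
\end{remark}

\subsection{Private exponents}

When the exponents are unknown and may differ, oblivious dropping gains
nothing in the worst case. This is so even if $P$ is discontinuous and the
best NE is selected.

\begin{theorem}\label{thm:obl}
Fix $m\ge2$, $\mu$ and any oblivious rule. In the power game,
\[
 \sup_{\alpha\in(0,\infty)^m}\PoS\ \ge\ e^{1-m}m^m .
\]
Equality holds for the rule that drops nothing.
\end{theorem}

\begin{IEEEproof}
The equality was shown in Section~\ref{sec:welfare}. Suppose that the supremum
is less than $e^b$ for some $b<h(1)$. For each integer $n\ge1$ take the
exponents $(1,\dots,1,n)$, with sum $A_n=n+m-1$, and choose a NE with welfare
ratio below $e^b$. All its utilities are positive. Let $\Lambda_n$ be its
total offered rate, and put
\[
 X_n=\Lambda_nP(\Lambda_n),\quad \rho_n=\frac{X_n}{\mu-X_n},\quad
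 k_n=\frac{A_n}{\rho_n}.
\]
The allocation $x^{k_n}$ has total $X_n$. It maximizes $W_{k_n}$, and hence
also $W_m$, among allocations with this total. Therefore $H(A_n,k_n)<b$.

Choose $1<k^-<m<k^+$ with $h(k^\pm)>b$. For large $n$ we have
$H(A_n,k^\pm)>b$, so $k^-<k_n<k^+$. It follows that $\rho_n\to\infty$, and
that $\rho_n$ and $\rho_{n+1}$ both lie in $[1,n]$ for large $n$.

We claim that $\Lambda_n=\Lambda_{n+1}$ for such $n$. If not, denote the data
of these two equilibria by $(\Lambda,X,\rho)$ and $(\Lambda',X',\rho')$, with
$\Lambda<\Lambda'$. At the first of them,
\[
 U_i=(\lambda_i/\Lambda)^{\alpha_i}\cdot X^{\alpha_i}(\mu-X).
\]
Any user can feasibly raise its rate by $\Lambda'-\Lambda$. This strictly
increases the first factor, since $\lambda_i<\Lambda$, and it replaces $X$ by
$X'$ in the second. The function $T^{\alpha_i}(\mu-T)$ increases while
$T/(\mu-T)\le\alpha_i$ and decreases afterwards. If $\rho'\ge\rho$, the second
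factor does not decrease for user $m$, because $\rho'\le n\le\alpha_m$. If
$\rho'\le\rho$, it does not decrease for user 1, because
$\rho'\ge1=\alpha_1$. Some user gains in either case, which proves the claim.

Thus $\Lambda_n$ is eventually constant, and so is $\rho_n$. This contradicts
$\rho_n\to\infty$.
\end{IEEEproof}

\section{An Equal-Loss Packet Dropping Scheme}\label{sec:scheme}

By Theorem~\ref{thm:obl}, the dropping probability must depend on more than
the total rate. Write $t^+=\max\{t,0\}$. For a parameter $K\ge1$, the
\emph{equal-loss rule} is
\begin{equation}\label{eq:rule}
 x_i=\big(\lambda_i-K(\mu-\Lambda)^+\big)^+ .
\end{equation}
Algorithm~\ref{alg} implements it.

\begin{algorithm}
\caption{Equal-Loss Packet Dropping}\label{alg}
\textbf{Input:} capacity $\mu$ and parameter $K$
\begin{algorithmic}[1]
\State Measure the offered rates $\lambda_i$ and their sum $\Lambda$.
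\State Set $\tau=K(\mu-\Lambda)^+$.
\State Drop each packet of user $i$ independently with probability
$\min\{1,\tau/\lambda_i\}$.
\end{algorithmic}
\end{algorithm}

The feasible profiles are those with $\Lambda<\mu$, just as without dropping.
We call $s=\mu-\Lambda$ the \emph{slack}, and we put
\[
 M=mK+1,\qquad \kappa=\frac{M}{K+1}\in(1,m).
\]
To see why the rule works, suppose that all $x_i$ are positive and one user
raises its rate by a small amount $\delta$. Its own throughput grows by
$(K+1)\delta$ and that of every other user by $K\delta$. The load thus grows
$\kappa$ times as fast as the user's own throughput. For large $K$ we have
$\kappa\approx m$, so the user bears almost the whole social cost of its
traffic, whatever its utility is.

In the \emph{best response dynamics}, one user at a time switches to its best
response. The order is arbitrary, provided that every user moves infinitely
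often. A \emph{round} is a block of consecutive moves that includes every
user.

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1) and (A2), let $m\ge2$ and $K\ge1$, and let the server use rule
\eqref{eq:rule}.
\begin{itemize}
\item[(a)] There is exactly one NE, $\lambda^{NE}$. Its effective rates are
$x^\kappa$.
\item[(b)] Every user has $U_i(x^\kappa)\ge\frac{K}{K+1}U_i(x^*)$, and
\[
 \PoA\le e^{h(\kappa)}\le\exp\Big(\frac{m}{2K(K+1)}\Big).
\]
The supremum of the PoA over power games equals $e^{h(\kappa)}$.
\item[(c)] The best response dynamics converge to $\lambda^{NE}$ from every
feasible profile.
\item[(d)] In the power game, let $\Omega=M+(K+1)A$ and
$a=\min\{1,\alpha_1,\dots,\alpha_m\}$. Suppose that the initial rates and
slack are all at least $\sigma\mu>0$, and let $0<\delta<1$. Then
$\sum_i|\lambda_i-\lambda_i^{NE}|\le\delta\mu$ after
\[
 O\Big(\frac{m^2\,\Omega\log\Omega}{a}\,\log\frac1{\sigma\delta}\Big)
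\]
rounds, where the implied constant is absolute.
\end{itemize}
\end{theorem}

In particular, any $K\ge\max\{1,\sqrt{m/(2\log(1+\epsilon))}\}$ gives
$\PoA\le1+\epsilon$ for all admissible utilities and queues at once. The
per-user guarantee in (b) does not even require a bound on $m$. In the power
game with an unknown common exponent $\alpha\le1$, the sum-utility PoA is the
$m$th root of the PoA above, and so is at most $\exp(1/(2K(K+1)))$.

\section{Best Response Function}\label{sec:best}

A deviation may cause other flows to be dropped entirely. The next lemma takes
this into account.

\begin{lemma}\label{lem:br}
Fix the rates of the users other than $i$, with $\lambda_{-i}<\mu$.
\begin{itemize}
\item[(i)] User $i$ has a unique best response. It satisfies $x_i>0$ and
$f_i'(x_i)\le\kappa p(X)$.
\item[(ii)] At a feasible profile with $x_j>0$ for all $j$, we have
$X=\mu-Ms$, and user $i$ is best responding if and only if
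$f_i'(x_i)=\kappa p(X)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $R=\mu-\lambda_{-i}$. Choosing $\lambda_i$ amounts to choosing the slack
$s=R-\lambda_i\in(0,R]$. The utility is positive exactly when
$s\in J=(0,R/(K+1))$. On $J$,
\begin{align*}
 x_i(s)&=R-(K+1)s,\\
 X(s)&=x_i(s)+\sum_{j\ne i}(\lambda_j-Ks)^+ .
\end{align*}
The function $X(s)$ is convex, and $\log g$ is concave and decreasing. Hence
\[
 \psi(s)=f_i(x_i(s))+\log g(X(s))
\]
is strictly concave on $J$. It tends to $-\infty$ at both ends of $J$, since
$X\to\mu$ at the left end and $x_i\to0$ at the right end. So it has a unique
maximizer. Its left derivative is
\[
 \psi'_-(s)=-(K+1)f_i'(x_i)+|X'_-(s)|\,p(X).
\]
This is nonnegative at the maximizer, and $|X'_-(s)|\le M$, which gives (i).
If all $x_j$ are positive, then $X(s)=\mu-Ms$ near $s$. So
$\psi'(s)=-(K+1)f_i'(x_i)+Mp(X)$, and (ii) follows by concavity.
\end{IEEEproof}

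\section{Uniqueness and Efficiency of NE}\label{sec:unique}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
At a NE, all $x_i$ are positive by Lemma~\ref{lem:br}(i). By
Lemma~\ref{lem:br}(ii), $x$ solves \eqref{eq:foc} with $k=\kappa$. Hence
$x=x^\kappa$, and the slack and the offered rates must be
\begin{equation}\label{eq:ne}
 s^*=\frac{\mu-X^\kappa}{M},\qquad \lambda_i^{NE}=x_i^\kappa+Ks^* .
\end{equation}
Conversely, the profile in \eqref{eq:ne} has slack
$\mu-X^\kappa-mKs^*=s^*>0$. Its effective rates are therefore $x^\kappa$, and
it is a NE by Lemma~\ref{lem:br}(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Let $q=\kappa/m$, so that $K/(K+1)<q<1$. If $X^\kappa<X^*$, then
$\kappa p(X^\kappa)\le mp(X^*)$. By \eqref{eq:foc} this gives
$x_i^\kappa\ge x_i^*$ for all $i$, a contradiction. So $X^\kappa\ge X^*$, and
$x_j^\kappa\ge x_j^*$ for some $j$. Equation \eqref{eq:foc} for this user
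yields
\begin{equation}\label{eq:price}
 \kappa p(X^\kappa)\le m\,p(X^*),
\end{equation}
and hence $x_i^\kappa\ge x_i^*$ for every $i$. By \eqref{eq:price} and the
concavity of $g$,
\[
 \frac{g(X^\kappa)}{g(X^*)}\ge q\,\frac{|g'(X^\kappa)|}{|g'(X^*)|}\ge q .
\]
Thus $U_i(x^\kappa)\ge qU_i(x^*)$.

Next let $t=g(X^*)/g(X^\kappa)$. The tangent inequalities for $f_i$ at
$x_i^\kappa$ and for $g$ at $X^\kappa$ give
\begin{align*}
 \sum_i\big(f_i(x_i^*)-f_i(x_i^\kappa)\big)
 &\le\kappa p(X^\kappa)(X^*-X^\kappa)\\
 &\le\kappa(1-t).
\end{align*}
So $\log\PoA\le\kappa(1-t)+m\log t$. The right side is largest at
$t=m/\kappa$, where it equals $h(\kappa)$. Moreover,
\[
 h(\kappa)=m\int_q^1\frac{1-z}{z}\,dz\le\frac{m(1-q)^2}{2q}
 \le\frac{m}{2K(K+1)} .
\]
In the power game $\log\PoA=H(A,\kappa)$, which tends to $h(\kappa)$ as
$A\to\infty$.
\end{IEEEproof}

\section{Best Response Dynamics and Convergence}\label{sec:conv}

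We show that, in suitable coordinates, a best response is an averaging step
between the moving user and the slack. We treat the slack as an extra
coordinate $\lambda_0=s$, so that $\sum_{j=0}^m\lambda_j=\mu$.

For $i\ge1$ and $0<u\le s^*$, define $\xi_i(u)\in(0,x_i^\kappa]$ by
\[
 f_i'(\xi_i(u))=\kappa\,p(\mu-Mu).
\]
There is a unique solution, because the right side is at least
$\kappa p(X^\kappa)=f_i'(x_i^\kappa)$. With $\xi_i(0)=0$, the function $\xi_i$
is continuous and nondecreasing on $[0,s^*]$. Put
\[
 \ell_0(u)=u,\qquad \ell_i(u)=Ku+\xi_i(u)\quad(i\ge1).
\]
Since $K\ge1$, we have $\ell_j(u')-\ell_j(u)\ge u'-u$ for $u'\ge u$. By
\eqref{eq:ne}, $\ell_i(s^*)=\lambda_i^{NE}$ and
$\sum_{j=0}^m\ell_j(s^*)=\mu$.

The \emph{level} of a feasible profile is the largest $L\in[0,s^*]$ such that
$\lambda_j\ge\ell_j(L)$ for all $j=0,\dots,m$. The differences
$\lambda_j-\ell_j(s^*)$ sum to zero, so
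\begin{equation}\label{eq:dist}
 \sum_{j=0}^m|\lambda_j-\ell_j(s^*)|
 \le2\sum_{j=0}^m\big(\ell_j(s^*)-\ell_j(L)\big).
\end{equation}
It therefore suffices to show that the level tends to $s^*$. We need two
lemmas.

Fix $L\in(0,s^*]$ and define
\[
 c=c(L)=\min\Big\{s^*,\ \min_{i\ge1}\ell_i(L)/K\Big\}.
\]
The function $c(L)$ is continuous, and $c(L)\ge L$ with equality only at
$L=s^*$. For $t\ge0$ let
\[
 \varphi_j(t)=\max\{u\in[0,c]:\ell_j(u)\le t\},
\]
and put $u_j=\varphi_j(\lambda_j)$. Each $\varphi_j$ is nondecreasing and
1-Lipschitz. The number $\min_ju_j$ is the smaller of $c$ and the level. In
the next two proofs, primed variables denote values after a move.

\begin{lemma}\label{lem:avg}
Suppose that the level is at least $L$ and user $i$ best responds. Then $u_0$
and $u_i$ are replaced by one common value, which lies between them. The other
$u_j$ do not change. In particular, the level remains at least $L$.
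\end{lemma}

\begin{IEEEproof}
Every user $j\ne i$ has $\lambda_j\ge\ell_j(L)\ge Kc$. By
Lemma~\ref{lem:br}(i), $x_i'>0$, so $\lambda_i'=Ks'+x_i'$.

If $s'<c$, all effective rates are positive after the move.
Lemma~\ref{lem:br}(ii) gives $x_i'=\xi_i(s')$. Hence $\lambda_i'=\ell_i(s')$
and $u_0'=u_i'=s'$.

If $s'\ge c$, every user loses at least $Kc$ after the move, so
$X'\le\mu-Mc$. Lemma~\ref{lem:br}(i) gives
$f_i'(x_i')\le\kappa p(\mu-Mc)$, that is, $x_i'\ge\xi_i(c)$. Hence
$\lambda_i'\ge\ell_i(c)$ and $u_0'=u_i'=c$.

The move preserves $\lambda_0+\lambda_i$. So one of $u_0,u_i$ weakly increases
and the other weakly decreases, and their common new value lies between the
old ones.
\end{IEEEproof}

With $L$ and $c$ still fixed, define the finite nonnegative quantity
\[
 V=\sum_{j=0}^m\int_{\lambda_j}^\infty\big(c-\varphi_j(t)\big)\,dt .
\]

\begin{lemma}\label{lem:drop}
Once the level is at least $L$, no move increases $V$. A round that starts
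with $d=c-\min_ju_j$ decreases $V$ by at least $d^2/(4m^2)$.
\end{lemma}

\begin{IEEEproof}
Consider a move of user $i$ with common new value $\bar u$. Because
$\lambda_0+\lambda_i$ is preserved, we may replace $c$ by $\bar u$ in the
difference:
\[
 V-V'=\sum_{j\in\{0,i\}}\int_{\lambda_j}^{\lambda_j'}
 \big(\bar u-\varphi_j(t)\big)\,dt .
\]
Between $\lambda_j$ and $\lambda_j'$, the monotone 1-Lipschitz function
$\varphi_j$ passes from $u_j$ to $\bar u$. So each oriented integral is at
least $(u_j-\bar u)^2/2$, and
\begin{equation}\label{eq:step}
 V-V'\ge(u_0-u_i)^2/4 .
\end{equation}

Now consider a round with $d>0$. At its start, some $j$ has
$\lambda_j\ge\ell_j(s^*)$, so $\max_ju_j=c$. The $m+1$ values $u_j$ thus span
an interval of length $d$. Two consecutive values in sorted order are
separated by a gap of length at least $d/m$.

By Lemma~\ref{lem:avg}, no index changes sides of this gap as long as the
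movers are on the same side as index 0. Some user is on the other side and
moves during the round. At the first move by such a user,
$|u_0-u_i|\ge d/m$, and \eqref{eq:step} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
After the first round all rates and the slack are positive, so the level is
positive. From then on it is nondecreasing by Lemma~\ref{lem:avg}. Let
$L_\infty>0$ be its limit.

Let $L$ be the level at any such time. By Lemma~\ref{lem:drop}, the values of
$d^2$ at the starts of the subsequent rounds have a finite sum. So $d\to0$,
which means that $L_\infty\ge c(L)$. Letting $L$ tend to $L_\infty$ gives
$L_\infty\ge c(L_\infty)$. Hence $L_\infty=s^*$, and \eqref{eq:dist} completes
the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(d)]
In the power game $\ell_j(u)=w_ju$, where $w_0=1$ and $w_i=K+(K+1)\alpha_i$.
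Thus $\sum_jw_j=\Omega=\mu/s^*$ and $V=\frac12\sum_jw_j(c-u_j)^2$. It follows
that
\[
 d^2/2\le V\le\Omega d^2/2 .
\]
By Lemma~\ref{lem:drop}, each round multiplies $V$ by at most
$1-1/(2m^2\Omega)$. So a phase of $\lceil2m^2\Omega\log(4\Omega)\rceil$ rounds
at least halves $d$. Taking $L$ to be the level at the start of the phase, we
see that the level at its end is at least $(L+c(L))/2$.

We have $c(L)\ge\min\{s^*,(1+a)L\}$. A phase therefore raises $z=L/s^*$ to at
least
\[
 z+\tfrac12\min\{1-z,\,az\}\ \ge\ z+\tfrac a2\,z(1-z).
\]
This divides $(1-z)/z$ by at least $1+a/2$. Initially $z\ge\sigma$, because
$\ell_j(\sigma s^*)\le\sigma\mu$. After $n$ phases,
$1-z\le(1+a/2)^{-n}/\sigma$. The right side of \eqref{eq:dist} is
$2\mu(1-z)$, so $O(a^{-1}\log(1/(\sigma\delta)))$ phases suffice.
\end{IEEEproof}

\begin{remark}
The stability constraint can be removed at the price of continuity. Change the
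rule on $\Lambda\ge\mu$ as follows: admit user $i$ in full if
$\lambda_{-i}\ge\mu$ and $\lambda_i=\mu/(2m)$, and otherwise drop all its
packets. Now every profile is feasible. A user with $\lambda_{-i}<\mu$ has the
same best response as before, and a user with $\lambda_{-i}\ge\mu$ has the
unique best response $\mu/(2m)$. Hence $\Lambda<\mu$ after one round and at
all later times. So parts (a)--(c) of Theorem~\ref{thm:main} hold in the
unconstrained game, from every starting profile.
\end{remark}

\section{Impact of Private Information}\label{sec:limits}

The rule of Theorem~\ref{thm:exact} is exactly optimal and drops nothing at
equilibrium. The equal-loss rule has neither property. The offered load stays
below $\mu$, but in the power game user $i$ loses the fraction
$K/(K+(K+1)\alpha_i)$ of its packets. We now show that, within a natural class
of rules, neither property can be kept when the exponents are private.

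\begin{definition}
Fix $m$ and $\mu$. A dropping rule is \emph{regular} if it is continuous, the
power game has exactly one NE $\lambda(\alpha)$ for every
$\alpha\in(0,\infty)^m$, and $\lambda(\alpha)$ is locally bounded in $\alpha$.
\end{definition}

Rule \eqref{eq:rule} is regular and anonymous. Theorem~\ref{thm:main} thus
shows that the worst-case PoA has infimum 1 over such rules. The infimum is
not attained.

\begin{theorem}\label{thm:noexact}
For $m\ge2$, no regular anonymous rule has $\PoA=1$ in every power game.
\end{theorem}

\begin{IEEEproof} See Appendix~\ref{app:exact}. \end{IEEEproof}

\begin{theorem}\label{thm:loss}
For every $m\ge2$ and $B\ge1$ there is an $\epsilon>0$ with the following
property. If a regular rule has $\PoA\le1+\epsilon$ in every power game, then
at the NE of some power game some user has $x_i<\lambda_i/B$.
\end{theorem}

\begin{IEEEproof} See Appendix~\ref{app:loss}. \end{IEEEproof}

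\section{Conclusion}\label{sec:conclusion}

A server that measures individual rates can bring selfish users arbitrarily
close to the sum-log optimum without knowing their utilities, under (A1) and
(A2). The equilibrium is unique, and sequential best responses find it. In the
power game, a server that measures only the total rate can be exactly optimal
for known identical users, but gains nothing in the worst case for unknown
unequal ones. Our analysis assumes that rates are measured exactly and that
all users experience the same delay. Estimation noise, and networks in which
users follow different routes, remain to be studied.

\appendices

\section{Proof of Theorem~\ref{thm:noexact}}\label{app:exact}

\begin{lemma}\label{lem:cont}
If a regular rule has bounded PoA over all power games, then
$\lambda(\alpha)$ is continuous.
\end{lemma}

\begin{IEEEproof}
Let $\alpha^{(n)}\to\alpha$, and let $\lambda$ be a limit point of the bounded
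sequence $\lambda(\alpha^{(n)})$. The bound on the PoA keeps the equilibrium
values of $\prod_iU_i$ away from zero, so $\lambda$ is feasible. The feasible
set is relatively open because the rule is continuous. Hence a feasible
deviation from $\lambda$ is also feasible from $\lambda(\alpha^{(n)})$ far
along the subsequence. Passing to the limit in the equilibrium inequalities
shows that $\lambda$ is a NE for $\alpha$. So $\lambda=\lambda(\alpha)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noexact}]
Suppose that such a rule exists, and write $y=\mu-X$. The effective rates at
$\lambda(\alpha)$ are optimal, so $\alpha_i=mx_i/y$. Hence $\lambda(\cdot)$ is
injective. It is continuous by Lemma~\ref{lem:cont}. By invariance of domain,
a continuous injection of an open subset of $\mathbb R^m$ into $\mathbb R^m$
has open image.

By anonymity and uniqueness, $\lambda(1,\dots,1)=(t_0,\dots,t_0)$ for some
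$t_0$. So there is a nondegenerate compact interval $I$ centered at $t_0$ such
that every point of $Q=I^m$ is the NE of some power game. On $Q$, the
functions $x_i$ and $y$ are bounded away from zero. Put $b_i=mx_i+y$, and note
that $\sum_ib_i=m\mu$.

We first show that $b_i$ does not depend on $\lambda_i$ if $I$ is small. Let
$\lambda,\lambda'\in Q$ differ only in coordinate $i$, and let $\Delta$ denote
the change of a quantity from $\lambda$ to $\lambda'$. Since $\lambda$ is a NE
of a game with $\alpha_i=mx_i/y$,
\[
 mx_i\log(x_i'/x_i)+y\log(y'/y)\le0 .
\]
The inequality $t\log(t'/t)\ge(t'-t)-(t'-t)^2/t'$ then gives
\[
 \Delta b_i\le m(\Delta x_i)^2/x_i'+(\Delta y)^2/y' .
\]
We can exchange $\lambda$ and $\lambda'$, and
$m\Delta x_i=\Delta b_i-\Delta y$. So, for a constant $C_0$ valid throughout
$Q$,
\[
 |\Delta b_i|\le C_0\big((\Delta b_i)^2+(\Delta y)^2\big).
\]
Shrink $I$ until every $b_i$ varies by at most $1/(2C_0)$ on $Q$. Then
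$|\Delta b_i|\le2C_0(\Delta y)^2$. Along a segment of $Q$ in direction $i$,
the values of $y$ form an interval. The last inequality says that on this
segment $b_i$ is a function of $y$ with derivative zero. Hence $b_i$ is
constant on the segment.

By anonymity, there is now one symmetric function $\beta$ on $I^{m-1}$ with
$b_i=\beta((\lambda_j)_{j\ne i})$ for all $i$. We prove by induction on
$n=0,\dots,m-1$ that
\[
 \beta(t_1,\dots,t_n,t_0,\dots,t_0)=\mu\quad\text{for all }t_1,\dots,t_n\in I.
\]
Apply $\sum_ib_i=m\mu$ at the profile $(t_1,\dots,t_n,t_0,\dots,t_0)\in Q$.
The first $n$ terms equal $\mu$ by the induction hypothesis, and there are no
such terms when $n=0$. The other $m-n$ terms all equal the value in question,
which is therefore $\mu$.

Thus $x_i=(\mu-y)/m$ for all $i$ throughout $Q$. But $\lambda(\alpha)\in Q$
for all $\alpha$ near $(1,\dots,1)$, and unequal exponents have unequal
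optimal rates. This is a contradiction.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

We use the Poincar\'e--Miranda theorem: a continuous map from a box in
$\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$th
component is nonpositive on the lower $j$th face and nonnegative on the upper
one.

\begin{IEEEproof}
Rescale so that $\mu=1$. We index power games by their optimum
$z\in\mathcal S$, through $\alpha_i=mz_i/(1-\sum_jz_j)$. For a small $\eta>0$,
to be chosen in terms of $m$ alone, consider the compact set
\[
 Z=\Big\{\frac1{m+1},\frac12\Big\}\times
 \Big[\frac{\eta}{2B},\,2\eta\Big]^{m-1}\subset\mathcal S .
\]
The pairs $(z,x)$ with $z\in Z$, $x$ in the closure of $\mathcal S$ and
$\|x-z\|_\infty\ge\eta/(4B)$ form a compact set. On it, the continuous
function $\prod_iU_i(x)/\prod_iU_i(z)$, evaluated in game $z$, is less than 1.
So there is an $\epsilon>0$, independent of the rule, such that for $z\in Z$ a
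welfare ratio of at most $1+\epsilon$ implies
\begin{equation}\label{eq:close}
 \|x-z\|_\infty\le\eta/(4B).
\end{equation}

Suppose that a regular rule has $\PoA\le1+\epsilon$ in every power game, and
that $\lambda_j\le Bx_j$ for all users at all equilibria. For $z\in Z$ and
$j\ge2$, \eqref{eq:close} gives $z_j/2\le\lambda_j\le2Bz_j$ at the NE of game
$z$. Hence $\lambda_j\le\eta$ on the face $z_j=\eta/(2B)$, and
$\lambda_j\ge\eta$ on the face $z_j=2\eta$.

The NE is continuous in $z$ by Lemma~\ref{lem:cont}. We apply the
Poincar\'e--Miranda theorem to $(\lambda_j-\eta)_{j\ge2}$, once for each value
of $z_1$. This gives games $z,z'\in Z$ with $z_1=1/(m+1)$ and $z_1'=1/2$ whose
equilibria both have $\lambda_2=\dots=\lambda_m=\eta$.

In game $z$, user 1 can therefore move unilaterally from the first equilibrium
to the second. As $\eta\to0$, its exponent in that game tends to 1. By
\eqref{eq:close}, its utility before the move tends to $m/(m+1)^2\le2/9$, and
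its utility after the move tends to $1/4$. These limits are uniform in $B$ and
in the rule. For small $\eta$ the move is profitable, a contradiction.
\end{IEEEproof}

\end{document}
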